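# A Data-Rate Theorem for Token Bucket Networks with a Zero-Order Hold Actuator

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider an unstable linear plant with bounded disturbances, controlled over a network with a token bucket traffic specification. Each packet selects one of $M$ input values, which an actuator without clock or processor holds until the next packet arrives. The instants at which tokens are spent carry information, and we show that this information can be used in full without a decoder. The results hold for plants of any order under a spectral and a Diophantine condition, both satisfied by almost every plant. First, if $M$ exceeds an explicit bound, the state can be kept bounded with some finite bucket if and only if the permitted packet rate exceeds the smallest root of $H_2(\rho)+\rho\log(M-1)=\Lambda$. Here $H_2$ is the binary entropy and $\Lambda$ is the sum of the logarithms of the moduli of the unstable eigenvalues. The Diophantine condition cannot be dropped. Second, for any given bucket and any $M\ge2$, an additional direct link of arbitrarily long period and arbitrarily small bit rate suffices if and only if the capacity of the bucket is at least $\Lambda$. We evaluate the thresholds for a batch reactor.

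## 1. Introduction

In a Networked Control System (NCS), a traffic specification (TS) limits the load that a control loop may place on the network. The token bucket TS bounds the average transmission rate but lets the controller choose when to transmit. It was brought into control by Linsenmayer and Allgöwer (2018) and combined with rollout control by Wildhagen et al. (2019). Disturbances were treated by Wildhagen and Allgöwer (2021). Jaumann et al. (2019) designed mechanisms that save tokens for later bursts, with and without an additional direct link. Their actuator only holds the last received input.

In these works a packet carries real numbers. Once packets have finite length, a basic question arises: how many tokens does a plant need?

Data-rate theorems require at least $\Lambda=\sum_i\log|\lambda_i|$ units of information per step, where the sum runs over the unstable eigenvalues (Wong and Brockett, 1999; Tatikonda and Mitter, 2004). In event-triggered control, part of this information can be carried by the transmission times (Kofman and Braslavsky, 2006; Khojasteh et al., 2020). The closest result to ours is that of Pearson et al. (2017), who found the exact condition when silence is free and the fraction of other symbols is limited. Their scheme relies on a decoder that keeps time, collects codewords and runs a plant model. A zero-order hold (ZOH) actuator can do none of this.

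In this work, we show that for almost every plant the ZOH actuator nevertheless attains the information-theoretic bound, timing included. Theorem 1 gives the exact minimal token rate when the number of input values exceeds an explicit bound and the bucket size is free. Theorem 2 shows that some arithmetically special plants need a strictly higher rate. Theorem 3 gives the exact condition for each fixed bucket when a direct link of vanishing bit rate is available.

The proofs use ideas from the theory of self-similar measures. Our entropy lemma is a version of the theorems of Hochman (2014), Jordan and Rapaport (2021) and Rapaport (2023). We need dependent inputs and complex eigenvalues together, so we prove it in full. We also use the Erdős–Kahane argument (see Shmerkin and Solomyak, 2016) and the combination of full dimension with Fourier decay due to Shmerkin (2014). These tools describe typical states. An additional randomization argument gives the guarantee for every state that disturbances make necessary.

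Section 2 introduces the setup. Section 3 determines the minimal token rate, and Section 4 treats the direct link. Section 5 contains an example and Section 6 concludes.

Logarithms are natural. We write $H$ for entropy, $I$ for mutual information, $\lfloor\cdot\rfloor$ for the componentwise integer part, $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the maximum norm. Further, $\mathbb B_r:=\{x:\|x\|\le r\}$.

## 2. Problem Setup and Proposed Mechanism

### 2.1 Plant, Actuator and Network

Consider the plant
$$x(k+1)=Ax(k)+Bu(k)+w(k).$$
A smart sensor knows $(A,B)$, measures $x(k)$ and chooses $\gamma(k)\in\{0,1\}$. If $\gamma(k)=1$, it sends an index $s\in\{1,\dots,M\}$, $M\ge2$, and the actuator applies the entry $u(k)=\nu_s$ of a fixed *table* $\nu_1,\dots,\nu_M$. Otherwise $u(k)=u(k-1)$, with $u(-1)=\nu_1$. There are no delays or losses. For integers $1\le g\le c\le b$, the token bucket TS requires $\beta(k)\ge0$, where
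$$\beta(k+1)=\min\{\beta(k)+g-\gamma(k)c,\ b\},\qquad \beta(0)=b .$$

**Definition 1.** The plant is *containable* if there are $\varepsilon,r>0$ and a causal sensor policy satisfying the TS such that $x(k)\in\mathbb B_r$ for all $k$, whenever $x(0)$ and all $w(k)$ lie in $\mathbb B_\varepsilon$.

By linearity, any prescribed bound on $x(0)$ and $w$ is then accommodated by scaling the table.

Throughout, the plant is unstable and has no eigenvalue on the unit circle. Its stable modes remain bounded under bounded inputs, so we discard them. From now on, $A\in\mathbb R^{d\times d}$ has eigenvalues $\lambda_1,\dots,\lambda_d$ with $|\lambda_i|>1$, and $\Lambda=\log|\det A|$.

### 2.2 Rollout Control Scheme

A *word* is a sequence $u=(u_0,\dots,u_{n-1})$ of table entries. Its *weight* is one plus the number of indices with $u_k\ne u_{k-1}$. This many transmissions suffice to apply it. With a horizon $N$ and a terminal region $\mathbb X_f$, we use the following scheme.

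1. At time $jN$, minimize any chosen cost over the words of length $N$ and weight at most $gN/c$ that steer $x(jN)$ into $\mathbb X_f$ when $w=0$.
2. Apply the minimizer, set $j\leftarrow j+1$ and return to 1.

The difficulty is to make step 1 feasible.

### 2.3 Proposed Mechanism

Without disturbance, a word $u$ of length $n$ steers $x$ to
$$A^n\big(x-\Pi(u)\big),\qquad \Pi(u):=-\sum_k A^{-k-1}Bu_k .$$
The map $\Pi$ is bounded and is also defined for infinite words. The following volume argument is standard.

**Lemma 1.** Let $\mathcal N_n$ be the number of distinct values $\Pi(u)$ over the input sequences of length $n$ permitted by the network. If the plant is containable, then $\inf_n\mathcal N_ne^{-\Lambda n}>0$.

*Proof.* Take $w=0$. The sets $\Pi(u)+A^{-n}\mathbb B_r$ cover $\mathbb B_\varepsilon$, and each has volume $(2r)^de^{-\Lambda n}$. ∎

For $0<\rho\le1-1/M$, the number of words of weight at most $\rho n$ is $e^{nC_M(\rho)+o(n)}$, where
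$$C_M(\rho):=-\rho\log\rho-(1-\rho)\log(1-\rho)+\rho\log(M-1).$$
The first two terms are the information in the timing. If $\Lambda<\log M$, let $\rho^*\in(0,1-1/M)$ be the unique solution of
$$C_M(\rho^*)=\Lambda .$$

Above $\rho^*$ there are enough words. However, no decoder is available to assign useful inputs to them: the points $\Pi(u)$ are placed by the plant, and they might cluster or leave gaps. We first rule out clustering. We then show that most states can be served by words of low weight. Finally, we use saved tokens to pay for the remaining states, and show that these states can be visited rarely.

## 3. Attaining the Minimal Token Rate

### 3.1 Preliminaries

**Assumption 1.** The pair $(A,B)$ is controllable. The eigenvalues $\lambda_i$ are simple, and two of them have equal modulus only if they are conjugate. The argument of each nonreal $\lambda_i$ is an irrational multiple of $\pi$.

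Let $\mathcal P_n$ be the set of nonzero polynomials of degree less than $n$ with coefficients in $\{-1,0,1\}$, and let $\mathcal P:=\bigcup_n\mathcal P_n$.

**Assumption 2.** There is $K$ such that $|P(\lambda_i)|\ge e^{-Kn}$ for all $i$, $n$ and $P\in\mathcal P_n$.

This is an exponential separation condition in the sense of Hochman (2014). The following facts about it are known.

**Lemma 2.** The unstable part of almost every unstable plant satisfies Assumptions 1 and 2. Assumption 2 also holds if each $\lambda_i$ is algebraic and not a root of any $P\in\mathcal P$, in particular if each $\lambda_i$ is rational.

*Proof.* Assumption 1 fails only on a null set, and the algebraic case follows from Liouville's inequality.

For $P\in\mathcal P$, the polynomial $Q(z)=z^{\deg P}P(1/z)$ satisfies $|Q(0)|=1$ and $|Q(z)|\le(1-|z|)^{-1}$. Fix $r<1$. Jensen's formula bounds the number of its zeros in $|z|\le\sqrt r$ by some $K_r$. Dividing by their Blaschke factors and applying Harnack's inequality gives
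$$|Q(z)|\ge\delta_r\min\{1,\operatorname{dist}(z,Q^{-1}(0))\}^{K_r}\quad\text{for }|z|\le r,$$
with $\delta_r>0$. The polynomials arising from $\mathcal P_n$ have at most $n3^n$ zeros in total. By the Borel–Cantelli lemma, almost every real and almost every complex $z$ is never such a zero, and is at distance at least $4^{-n}$ from them for all large $n$. Finally, $|P(\lambda)|\ge|Q(1/\lambda)|$. ∎

Under Assumption 1, there is a vector $e$ such that $(A,Be)$ is controllable. In all constructions we take table entries proportional to $e$. Thus we may assume that the input is scalar and $(A,B)$ is in controllable companion form. The necessity statements will hold for arbitrary tables.

**Lemma 3.** Under Assumptions 1 and 2, almost every table $\nu\in\mathbb R^M$ has the following properties.

(a) There is $K$ such that $\big|\sum_{k<n}\lambda_i^{n-1-k}(u_k-u'_k)\big|\ge e^{-Kn}$ for all $i$, all $n$ and all distinct words $u,u'$ of length $n$.

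(b) Let $M\ge3$, $T\ge1$, and let $\nu^{(1)},\nu^{(2)},\dots$ be independent and uniform on the table. The characteristic function of $\sum_{k\ge1}A^{-kT}B\nu^{(k)}$ is $O(|\omega|^{-\chi})$ for some $\chi=\chi(T)>0$.

*Proof.* (a) The sum equals $\sum_s\nu_sP_s(\lambda_i)$, where $P_s\in\mathcal P_n\cup\{0\}$ and some $P_s\neq0$. With the other entries fixed, its modulus is below $|P_s(\lambda_i)|M^{-3n}$ only for $\nu_s$ in an interval of length at most $2M^{-3n}$. There are at most $M^{2n}$ pairs of words. Apply the Borel–Cantelli lemma on bounded sets of tables, and then Assumption 2.

(b) Put $F=A^T$, $t_k=\langle\omega,F^{-k}B\rangle$ and $\vartheta=(\nu_3-\nu_1)/(\nu_2-\nu_1)$. Restrict $\vartheta$ to a bounded interval. By the Cayley–Hamilton theorem, $t_k=\sum_{i=1}^d a_it_{k+i}$ with fixed $a_i$.

Call $k\ge1$ *active* if $t_k$ or $\vartheta t_k$ has distance at least $(2+2\sum|a_i|)^{-1}$ from $\mathbb Z$. At frequency $2\pi\omega/(\nu_2-\nu_1)$, each active index contributes to the characteristic function a factor whose modulus is bounded away from one. It therefore suffices to find $\varepsilon>0$ such that, for almost every $\vartheta$ and all large $m$, every $\omega$ with $e^m\le|\omega|<e^{m+1}$ has more than $\varepsilon m$ active indices.

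Suppose that some such $\omega$ has at most $\varepsilon m$. Let $n_k,n'_k$ be the integers nearest to $t_k,\vartheta t_k$. Beyond an index $O(m)$, they vanish and no index is active. Given the next $d$ pairs, the recurrence leaves $O(1)$ choices for $(n_k,n'_k)$. It leaves only one if none of $k,\dots,k+d$ is active. For small $\varepsilon$, there are consequently at most $e^{m/2}$ possible pairs of sequences.

Since $(F,B)$ is controllable, $|n_k|$ is of order $e^m$ for some $k\le d$. Hence $\vartheta=n'_k/n_k+O(e^{-m})$. The exceptional $\vartheta$ have measure $O(e^{-m/2})$, and the Borel–Cantelli lemma applies. ∎

We call such a table *generic*.

### 3.2 Absence of Clustering

The next lemma states that the plant preserves the entropy of its input, up to the maximum allowed by volume. The induction over projections follows Rapaport (2023), and Step 1 uses the semicontinuity idea of Hochman and Shmerkin (2012).

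**Lemma 4.** Suppose that Assumptions 1 and 2 hold and the table is generic. Let $(s_k)$ be a stationary ergodic process of words of length $T$, with entropy rate $h$. Then
$$\liminf_{n\to\infty}\tfrac1nH\big(\lfloor A^{nT}\Pi(s_0s_1\cdots)\rfloor\big)\ge\min\{h,\ T\Lambda\}.$$

*Proof.* **Step 0: a rotating frame.** In real Jordan coordinates, $A^T=DO$. Here $D$ is diagonal with entries $|\lambda_i|^T$, and $O$ is orthogonal and commutes with $D$. By Assumption 1, the eigenspaces of $D$ are the real Jordan blocks.

Extend $(s_k)$ to $k\in\mathbb Z$. Take an ergodic joining of it with the rotation $\theta_k=\theta_0O^{-k}$ on the compact group generated by $O$. Then $\theta_0$ is Haar distributed, so its angle in each $2\times2$ block is uniform. The rotation has zero entropy, so conditioning on $\theta_0$ does not change $h$.

Put $\xi_k=\theta_kO^{-1}A^T\Pi(s_k)$ and
$$X_j=\sum_{k\ge0}D^{-k-1}\xi_{j+k},\qquad S_m=\sum_{k=0}^{m-1}D^{m-1-k}\xi_k,\qquad X=X_0 .$$
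Then $X=\theta_0\Pi(s_0s_1\cdots)$ and $D^mX=S_m+X_m$. Moreover:

**(S)** For each unit eigenvector $v$ of $D$ there is $K$ such that, with probability tending to one over $\theta_0$, the values $\langle v,S_m\rangle$ for distinct $(s_0,\dots,s_{m-1})$ are at least $e^{-Km}$ apart.

For a real block, this is Lemma 3(a) together with controllability. In a $2\times2$ block, the $v$-component of a uniformly rotated vector is below $M^{-3mT}$ times its length with probability at most $M^{-3mT}$. A union bound over the pairs gives (S).

We prove the following claim for any diagonal $D$ with entries above one and any bounded $\xi_k=\xi(\theta_k,s_k)$ satisfying (S). It implies the lemma.

*Claim. The limit $\kappa=\lim\frac1nH(\lfloor D^nX\rfloor\mid\theta_0)$ exists. If $\kappa<h$, then $\kappa=\Delta:=\log\det D$.*

Always $\kappa\le\Delta$. We use induction on $d$, the case $d=0$ being trivial. Constants in $O(1)$ depend only on $D$ and the bound on $\xi$.

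**Step 1: entropy given the past.** Let $\mathcal F_j=\sigma(\theta_0,\ s_k:k<j)$ and $s_{[0,n)}=(s_0,\dots,s_{n-1})$. Since $H(s_{[0,n)}\mid\mathcal F_0)=nh$,
$$I(\mathcal F_0;\,s_{[0,n)}\mid\theta_0)=o(n).\tag{1}$$
For a unit eigenvector $v$ with eigenvalue $r_v$, let $\pi_v$ be the orthogonal projection onto $v^\perp$. Include $v=0$, with $\pi_0$ the identity and $r_0=1$. Let $f^v_L(j)$ be the entropy of the conditional law of $\lfloor D^L\pi_vX_j\rfloor$ given $\mathcal F_j$. This random variable is stationary in $j$.

The vector $D^LX_j$ is the sum of an $\mathcal F_{j+L}$-measurable vector and the bounded vector $X_{j+L}$. The chain rule therefore gives
$$f^v_{L+L'}(j)\ge f^v_L(j)+\mathbb E[f^v_{L'}(j+L)\mid\mathcal F_j]-O(1).\tag{2}$$
Thus $\kappa_v=\lim\mathbb Ef^v_L/L$ exists. By (1), conditioning on $\theta_0$ alone gives the same limit. In particular, $\kappa=\kappa_0$ exists.

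Assume from now on that $\kappa<h$. For $v\ne0$, the projected process satisfies (S) and $\kappa_v\le\kappa<h$. By induction,
$$\kappa_v=\Delta-\log r_v\qquad(v\ne0).\tag{3}$$

Iterating (2) with blocks of length $\ell$ and averaging over the $\ell$ offsets yields
$$f^v_L(0)\ge\frac1\ell\sum_{j=0}^{L-\ell}\mathbb E\big[f^v_\ell(j)-O(1)\mid\mathcal F_0\big]-O(1).$$
Divided by $L$, the right side converges in $L^1$ by the ergodic theorem. Its limit is arbitrarily close to $\kappa_v$ for large $\ell$. The same bound, with a larger $O(1)$, holds for $f_L^{v'}(0)$ if $|v'-v|\le\|D\|^{-\ell}$, since then $f^{v'}_\ell=f^v_\ell+O(1)$. By compactness, there are $e_L(j)\ge0$, stationary in $j$, with
$$f^v_L(j)\ge\kappa_vL-e_L(j)\ \text{ for all }v,\qquad \mathbb Ee_L(j)=o(L).\tag{4}$$

**Step 2: an almost undetectable translation.** Use the nested partitions of $\mathbb R^d$ into dyadic boxes whose $i$th side at level $j$ is $2^{-\lfloor j\log_2D_{ii}\rfloor}$. Let $[y]_j$ be the lower corner of the level-$j$ box containing $y$. The map $D^j$ sends these boxes to boxes with sides in $[1,2)$.

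Let $\tau$ be uniform on $[0,1)^d$ and independent of everything else. Put
$$Y=D^mX_{-m}-X,\qquad W=Y-\lfloor Y\rfloor,\qquad Z=(\theta_0,\lfloor Y\rfloor).$$
These three variables are $\mathcal F_0$-measurable. Take $n=K'm$ with a fixed large integer $K'$. By (S), the pair $(Z,[W]_n)$ determines $s_{-m},\dots,s_{-1}$ outside an event of probability $o(1)$. Also $H(\lfloor Y\rfloor\mid\theta_0)=\kappa m+o(m)$. With (1), this gives
$$H([W]_n\mid Z,s_{[0,n)})\ge\delta_0n-o(n),\qquad\delta_0=(h-\kappa)/K'>0.\tag{5}$$
Furthermore,
$$I(W;[X+\tau]_n\mid Z,\tau)=o(n),\qquad I(W;[X+W+\tau]_n\mid Z,\tau)=o(n).\tag{6}$$
Indeed, both discretized vectors have entropy at least $\kappa n-o(n)$ given $(\mathcal F_0,\tau)$. Given $(Z,\tau)$, both have entropy at most $\kappa n+o(n)$. For the second vector, this holds because its joint entropy with $\lfloor Y\rfloor$, given $(\theta_0,\tau)$, is $\kappa(m+n)+o(n)$.

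**Step 3: local translation invariance.** Fix $J$ and draw $t$ uniformly from $\{2J,\dots,n-J\}$. From now on, probabilities and expectations include the average over $t$. Define
$$G_t=\big[D^{-(t-J)}S_{t-J}+[W]_t+\tau\big]_{t-2J},\qquad\mathcal G_t=\sigma(Z,\tau,[W]_t,G_t)\subset\sigma(\mathcal F_{t-J},\tau).$$
Let $U$ be either $X+W+\tau$ or $X+[W]_t+\tau$. Then
$$I\big(W;[U]_{t+J}\mid Z,\tau,[W]_t,[U]_{t-2J}\big)$$
tends to zero on average over $t$. This follows from (6) and the chain rule, since conditioning on a function of $W$ cannot increase the information about $W$. For the second choice of $U$, we also use that $\tau+[W]_t$ modulo one is again uniform and independent of the process.

Because of the shift $\tau$, we have $[U]_{t-2J}=G_t$ except with probability exponentially small in $J$. The two are always $O(1)$ boxes apart. The entropy of either given the other therefore tends to zero as $J\to\infty$. Hence the average of $I(W;[U]_{t+J}\mid\mathcal G_t)$ tends to zero as $n\to\infty$ and then $J\to\infty$.

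For laws on $\mathbb R^d$, let $\operatorname{dist}$ be the infimum of $\mathbb E\min\{1,|V-V'|\}$ over couplings. Let $P_t$ and $Q_t$ be the laws of $D^tX$ and $D^t(X+W)$ given $\mathcal G_t$. By Pinsker's inequality, conditioning additionally on $W$ changes either law by a vanishing expected distance. Thus $\mathbb E\operatorname{dist}(Q_t,P_t+D^tW)\to0$, where $P+z$ denotes the translate of $P$.

Let $W'$ be a conditionally independent copy of $W$ given $\mathcal G_t$, and put $z_t=D^t(W-W')$. Then $|z_t|\le2\sqrt d$ and, in the same iterated limit,
$$\mathbb E\operatorname{dist}(P_t,P_t+z_t)\to0.$$

The vector $z_t$ is not always small. Since $G_t$ is a function of $(Z,\tau,[W]_t,s_{[0,n)})$, inequality (5) shows that the average of $H([W]_{t+\ell}\mid\mathcal G_t)$ is at least $\delta_0\ell-o(1)$. Conditioning on $W'$ does not change this entropy, and it bounds the average by
$$O(1)+\mathbb P\big(|z_t|\ge\|D\|^{-\ell}\big)\,\Delta\ell .$$
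Fixing a large $\ell$ gives $\mathbb P(|z_t|\ge\delta)\ge2\delta$ for large $n$, with $\delta>0$ independent of $J$.

Now let $\varepsilon>0$, and take first $J$ and then $n$ large. By Markov's inequality, with probability at least $\delta$ there is a $\mathcal G_t$-measurable $z$ with
$$\delta\le|z|\le2\sqrt d,\qquad\operatorname{dist}(P_t,P_t+z)\le\varepsilon.\tag{7}$$

**Step 4: invariance forces full entropy.** Fix a large $L$ and decompose $y=D^{-iL}z$ along the eigenspaces of $D$. The logarithm of the ratio of the lengths of two nonzero components is affine in $i$, with slope of order $L$. Hence only $O(1)$ values of $i$ bring two components within a factor $\|D\|^{2L}$ of each other.

Consequently, there is $K_0$, independent of $L$, such that for some $1\le i\le K_0$,
$$|y|\le\|D\|^{-2L},\qquad y/|y|=v+O(\|D\|^{-2L})$$
with a unit eigenvector $v$. Fix $i$ such that this and (7) hold on a $\mathcal G_t$-measurable event $E$ with $\mathbb P(E)\ge\delta/K_0$. Put $v=0$ outside $E$. Take $J\ge K_0L$ and set $j=t-iL$.

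On $E$, iterate (7) up to $\lceil1/|y|\rceil$ times. This number is bounded in terms of $L$. A uniformly chosen one of the corresponding multiples of $y$ can be coupled, within $O(\|D\|^{-2L})$, to $av$ with $a$ independent and uniform on $[0,1]$. For $\varepsilon$ small in terms of $L$, we obtain that, given $\mathcal G_t$,
$$\text{the laws of }D^{j+L}X\text{ and }D^{j+L}(X+aD^{-j}v)\text{ have distance at most }1/L.\tag{8}$$

For the law of a vector $V$, define
$$\Phi_j=H\big([V+\tau']_{j+L}\mid[V+\tau']_j,\tau'\big),$$
with a fresh uniform shift $\tau'$. This functional has three properties.

- It is concave in the law.
- It equals $H(\lfloor D^{j+L}V\rfloor)+O(1)$ if $D^jV$ lies in a set of bounded diameter.
- It changes by $O(1)$ under a perturbation as in (8). Indeed, the fine boxes can be coupled to agree with probability $1-O(1/L)$, and each coarse box contains $e^{O(L)}$ fine boxes.

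Apply $\Phi_j$ to the law of $X$ given $\theta_0$. By telescoping over $j$, its mean is at most $\kappa L+o(1)$ as $n\to\infty$.

For a lower bound, condition on $\mathcal G_t$, apply (8), and condition further on $\sigma(\mathcal F_j,\tau)\supset\mathcal G_t$. Up to $O(1)$, this leaves the entropy of $\lfloor D^L(X_j+av)\rfloor$ under the resulting conditional law. Projecting along $v$ shows that this is at least $f^v_L(j)+L\log r_v-O(1)$. By (3) and (4),
$$\kappa L\ge\kappa L+\frac{\delta}{K_0}(\Delta-\kappa)L-o(L).$$
Letting $L\to\infty$ gives $\kappa=\Delta$. ∎

Apply Lemma 4 to independent uniform words, and bound entropy by the logarithm of the support size. This gives the following consequence.

**Corollary 1.** Under the assumptions of Lemma 4, let $\mathcal W$ be a nonempty set of words of length $T$. For $n$ a multiple of $T$, there are at least
$$\exp\big(n\min\{T^{-1}\log|\mathcal W|,\ \Lambda\}-o(n)\big)$$
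concatenations $u$ of length $n$ whose points $A^n\Pi(u)$ have mutual distances greater than one in the maximum norm.

### 3.3 From Most States to All States

Let $\alpha$ be the sum of the absolute values of the nonleading coefficients of the characteristic polynomial of $A$. Then $\alpha\ge e^\Lambda>1$.

**Assumption 3.** The table size satisfies $M>\alpha(\alpha+1)$.

In particular, $M\ge3$ and $\rho^*$ is defined. Put $R=(\alpha+1)/2$ and $\eta=(R-1)/5$. Choose a table such that the open intervals of radius $1/2$ around its entries cover $[-\alpha R,\alpha R]$. By Assumption 3, such tables form a nonempty open set, so we fix a generic one. Let $\nu_*$ be an entry with $|\nu_*|<1/2$.

The *base law* applies the entry nearest to $-(Ax)_d$. It may transmit at every step. The companion form gives three facts.

- **(B1)** The base law keeps $\mathbb B_R$ invariant and steers it into $\mathbb B_{1/2}$ in $d$ or more steps.
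- **(B2)** The input $\nu_*$ maps $\mathbb B_{1/2}$ into $\mathbb B_R$.
- **(B3)** From each $x\in\mathbb B_{1/2}$, two distinct entries lead into $\mathbb B_1$, namely those nearest to $-(Ax)_d\pm1/2$.

**Lemma 5.** Suppose that Assumptions 1–3 hold and $\rho_1>\rho^*$. Call $x$ *$n$-good* if a word of length $n$ and weight at most $\rho_1n$ steers it into $\mathbb B_{1/2}$. There is $T$ such that the volume of the states in $\mathbb B_{1+4\eta}$ that are not $n$-good tends to zero as $n\to\infty$ through multiples of $T$.

*Proof.* Choose $\rho^*<\rho_0<\min\{\rho_1,1-1/M\}$. Let $\mathcal W$ consist of the words of length $T-1$ and weight at most $\rho_0T$, each followed by $\nu_*$. With $\nu^{(k)}$ as in Lemma 3(b), put
$$V=\sum_{k\ge1}A^{-kT}B(\nu_*-\nu^{(k)}).$$
Fix $T>d$ so large that $\log|\mathcal W|>\Lambda T$, $\rho_0+1/T<\rho_1$, and always $\|V\|\le\min\{\eta,1/4\}$. Let $n_0=T\lfloor\varepsilon n/T\rfloor$, where $0<\varepsilon<\min\{1,\rho_1-\rho_0-1/T\}$.

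We build a random word from three independent ingredients.

- *Head.* Draw $y$ uniformly from $\mathbb B_R$. Run the base law from $y$ for $n_0$ steps, but apply $\nu_*$ at the times $kT-1$. By (B1) and (B2), the resulting word $u'$ steers $y$ into $\mathbb B_R$.
- *Body.* Draw $u''$ uniformly from the separated concatenations of length $n-n_0$ given by Corollary 1. There are at least $e^{\Lambda(n-n_0)-o(n)}$ of them.
- *Dither.* In $u'u''$, replace the entry $\nu_*$ at each time $kT-1$ by $\nu^{(k)}$.

The final word has weight at most $\rho_1n$. Let $U$ be independent and uniform on $\mathbb B_{1/4}$, and put $Y=\Pi(u'u'')+A^{-n}U$. The final word steers $Y+V$ to $U+V'$, where $V'$ is a shifted copy of $V$. Thus $Y+V$ is always $n$-good.

Given $y$, the density of $Y$ is at most $e^{\Lambda n_0+o(n)}$, by separation. It vanishes at $x$ unless $A^{n_0}(x-y)$ lies in a fixed bounded set, which has probability $O(e^{-\Lambda n_0})$ over $y$. Hence the density $p$ of $Y$ satisfies $\|p\|_{L^2}^2\le\sup p\le e^{o(n)}$. Also $|Y-y|=O(e^{-an})$ for some $a>0$.

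Let $p_0$ be the density of $y$ and $\mu$ the law of $V$. The last bound gives $|\hat p(\omega)-\hat p_0(\omega)|=O(|\omega|e^{-an})$. Split Plancherel's integral at $|\omega|=\Xi:=e^{an/(d+2)}$ and use Lemma 3(b):
$$\|(p-p_0)*\mu\|_{L^2}^2\le O\big(\Xi^{d+2}e^{-2an}\big)+\Xi^{-2\chi}e^{o(n)}\longrightarrow0 .$$
On $\mathbb B_{1+4\eta}$, we have $p_0*\mu=(2R)^{-d}$. The density $p*\mu$ vanishes almost everywhere outside the $n$-good states. The claim follows. ∎

A disturbance could exploit the exceptional states. We now show that one coin toss per block forces every stationary distribution of the state to spread out, so that these states are visited rarely. The idea is in the spirit of rigidity results for stationary measures (Benoist and Quint, 2011). The randomization is needed only in the proof.

**Lemma 6.** Suppose that Assumptions 1–3 hold and $\rho>\rho^*$. There is $N$ such that every $x\in\mathbb B_{1+3\eta}$ is steered into $\mathbb B_{1+2\eta}$ by a word of length $N$ and weight at most $\rho N$.

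*Proof.* Choose $\rho^*<\rho_1<\rho_2<\rho$, take a large $n$ as in Lemma 5, and put $\ell=n+1$. Given $x\in\Omega:=\mathbb B_{1+3\eta}$, draw the index
$$i=\lfloor A^\ell x/\eta+\tau\rfloor,$$
with $\tau$ uniform on $[0,1)^d$. Every $y$ in the cell $\eta A^{-\ell}(i+[0,1)^d)$ satisfies $\|A^\ell(x-y)\|\le2\eta$.

For large $n$, all cells that can occur lie in $\mathbb B_{1+4\eta}$. There are therefore at most $Ke^{\Lambda\ell}$ of them, with $K\ge1$ independent of $n$. Call a cell *bad* if it contains no $n$-good state. By Lemma 5, at most $\varepsilon_ne^{\Lambda\ell}$ cells are bad, where $0<\varepsilon_n\to0$.

Fix a point in each cell and a word of length $n$ steering it into $\mathbb B_{1/2}$. Use the base law for bad cells and a word of weight at most $\rho_1n$ for the others. Append one of the two entries from (B3), chosen by a fair coin. The resulting word $s$ steers $x$ into $\mathbb B_{1+2\eta}$.

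Repeating this defines a Markov chain $(x_k)$ on the compact set $\Omega$, with words $(s_k)$. It is a Feller chain, since the probabilities of the indices are continuous in $x$.

Start the chain in any ergodic invariant law. Then $(s_k)$ is stationary and ergodic, with some entropy rate $h$. The trajectory is bounded, so $x_0=\Pi(s_0s_1\cdots)$. The first $m$ words determine $\lfloor A^{m\ell}x_0\rfloor$ up to $O(1)$ values. By the Markov property,
$$H(\lfloor A^{m\ell}x_0\rfloor)\le I(x_0;s_{[0,m)})+O(1)=H(s_{[0,m)})-mH(s_0\mid x_0)+O(1).$$
Lemma 4 yields $\min\{h,\Lambda\ell\}\le h-H(s_0\mid x_0)$. The coin ensures that $H(s_0\mid x_0)\ge\log2$, so the minimum must be $\Lambda\ell$. Since $s_0$ depends on $x_0$ only through $i$,
$$\Lambda\ell\le H(s_0)-H(s_0\mid x_0)=I(x_0;s_0)\le H(i).$$

If $p$ is the probability of a bad cell, then
$$H(i)\le\log(2K)+\Lambda\ell+p\log\varepsilon_n .$$
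Hence $p\le\log(2K)/\log(1/\varepsilon_n)$. For a sufficiently large fixed $n$, the expected weight of $s_0$ is therefore at most $\rho_1n+1+p\ell\le\rho_2\ell$. By ergodic decomposition, this holds for every invariant law.

Consequently, for some $m$, the expected total weight of the first $m$ words is at most $\rho\ell m$ from every initial state. Otherwise, choose a violating initial state for each $m$ and average the laws of $x_0,\dots,x_{m-1}$. A weak limit of these averages is invariant. The expected weight is continuous in the state, so under this limit it is at least $\rho\ell$, a contradiction.

For each initial state, some realization has weight at most the expectation. Take $N=m\ell$. ∎

### 3.4 Containability

**Theorem 1.** Suppose that Assumptions 1–3 hold. Then the plant is containable for some table and some finite bucket size if and only if
$$g/c>\rho^* .$$
One table serves all such rates. For each of them there is $N$ such that the scheme of Section 2.2, with $\mathbb X_f=\mathbb B_{1+2\eta}$, contains the plant whenever $b\ge2gN$, and it maintains $\beta(jN)\ge b-gN$.

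*Proof.* Let $g/c\le\rho^*$. At most $\rho^*n+b/c$ transmissions occur in $n$ steps. For any table,
$$\mathcal N_n\le\sum_{j\le\rho^*n+b/c}\binom nj(M-1)^j=O\big(n^{-1/2}e^{\Lambda n}\big).$$
Here we used Stirling's formula and the geometric growth of the terms, which holds because $\rho^*<1-1/M$. Lemma 1 excludes containability.

Let $g/c>\rho^*$ and take $N$ from Lemma 6 with $\rho=g/c$. The optimization problem is feasible on $\mathbb B_{1+3\eta}$. If $\|w(k)\|\le\eta/\sum_{i<N}\|A^i\|$ for all $k$, the true state returns to this set after $N$ steps. This proves recursive feasibility and boundedness.

Each period consumes at most $gN$ tokens. If it starts with $\beta\ge b-gN$, the level stays at least $b-2gN\ge0$. If no token is discarded, the period ends at least at its initial level. Otherwise the bucket is full at some time, and the period ends at a level of at least $b-gN$. The TS holds by induction. ∎

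**Remark 1.** Consider an actuator with a clock, memory and arbitrary computing power, whose only information is a stream of packets with $M-1$ possible contents. It can generate no more input sequences than were counted in the proof, so it also needs $g/c>\rho^*$. Under Assumptions 1–3, these capabilities are therefore worth at most one table entry as far as the minimal token rate is concerned.

Next, we show that an arithmetic condition is necessary.

**Theorem 2.** Suppose that $\Lambda<\log M$ and $P(A)=0$ for some $P\in\mathcal P$. Then there is $\rho'>\rho^*$ such that, if $g/c\le\rho'$, the plant is not containable for any table or bucket size.

*Proof.* The coefficients of $P$ give two distinct index sequences $a,a'\in\{1,2\}^p$, $p=\deg P+1$, that have the same effect on the state for every table.

Let $\rho$ range over a small compact neighborhood of $\rho^*$, and suppose that $g/c\le\rho$. Give the sequences of held indices the law of the Markov chain that, with probability $\rho$, jumps to a uniformly chosen different index. Every sequence of length $n$ permitted by the TS has probability at least a constant times $e^{-nC_M(\rho)}$.

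Cut the sequences into blocks of length $p$. There is $\delta>0$, uniform in $\rho$, with two properties. Each block equals $a$ with conditional probability at least $\delta$. Replacing a block $a$ by $a'$ multiplies the probability of a sequence by at least $\delta$.

By Azuma's inequality, for some $\varepsilon>0$ and large $n$, the sequences with fewer than $\varepsilon n$ blocks $a$ have total probability at most $e^{-\varepsilon n}$. For any other sequence, replace arbitrary subsets of its blocks $a$. This shows that the sequences with the same value of $\Pi$ have at least $(1+\delta)^{\varepsilon n}$ times its probability. Hence
$$\mathcal N_n=O\Big(e^{nC_M(\rho)}\big(e^{-\varepsilon n}+(1+\delta)^{-\varepsilon n}\big)\Big).$$
For $\rho=\rho'$ slightly above $\rho^*$, this is $o(e^{\Lambda n})$. Apply Lemma 1. ∎

**Remark 2.** Theorem 2 applies to the scalar plant $A=(1+\sqrt5)/2$. For a controllable scalar plant with algebraic $A$ and under Assumption 3, the two theorems give a dichotomy. The infimal rate equals $\rho^*$ exactly when $A$ is not a root of a polynomial in $\mathcal P$.

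## 4. Fixed Bucket with an Additional Direct Link

Theorem 1 leaves the bucket size free. We now fix $(g,c,b)$ and drop Assumption 3.

### 4.1 Modified Setup

We adopt the direct link of Jaumann et al. (2019). At the times $jq$, a packet bypasses the bucket. No other transmission takes place at these times, and no tokens are added or consumed. In our setting, this packet selects one of $M_d$ entries of a second table, which the actuator holds as before. The link carries $q^{-1}\log M_d$ units of information per step.

Let $a_n$ be the number of sequences of held indices of length $n$ that the bucket alone permits, starting full. A lower level never permits more, so $a_{n+m}\le a_na_m$. The *capacity*
$$C=C(g,c,b,M):=\lim_n\tfrac1n\log a_n=\inf_n\tfrac1n\log a_n$$
therefore exists. It is the logarithm of the spectral radius of the matrix on the levels $0,\dots,b$ that assigns weight $1$ to each idle step and weight $M-1$ to each permitted transmission.

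### 4.2 Guarantee of Containability

**Theorem 3.** Suppose that Assumptions 1 and 2 hold. For any $(g,c,b)$ and any $M\ge2$, the following are equivalent.

(i) $C(g,c,b,M)\ge\Lambda$.

(ii) For every $\varepsilon>0$, there are a period $q\ge1/\varepsilon$ and tables with $M_d\le e^{\varepsilon q}$ for which the plant is containable.

*Proof.* Suppose that (ii) holds. One period admits at most $2M_da_q$ input sequences. The factor two accounts for the first bucket packet having $M$ instead of $M-1$ useful values. Lemma 1 gives $\Lambda\le\varepsilon+q^{-1}\log(2a_q)$. Letting $\varepsilon\to0$ proves (i).

Suppose that (i) holds. Take a generic table and put $\varepsilon'=\varepsilon/(4d)$. Form blocks of length $T=T_0+3b+3$ from three consecutive parts:

1. one reserved step, a transmission of $\nu_1$, and $b$ idle steps;
2. any of the $a_{T_0}$ permitted sequences of length $T_0$;
3. $b$ idle steps, a transmission of $\nu_1$, and $b$ idle steps.

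Every block starts and ends with a full bucket and held input $\nu_1$, so blocks can be concatenated freely. For large $T_0$, there are at least $e^{\Lambda T_0}\ge e^{(\Lambda-\varepsilon')T}$ of them.

Let $q$ be a large multiple of $T$ and put $n=dq$. For now, let the direct link send $\nu_1$. By Corollary 1, the set $G$ of states that some concatenation of length $n$ steers into $\mathbb B_{1/2}$ has volume at least $e^{-2\varepsilon'n}$. It lies in a cube independent of $n$.

We use the classical random covering argument. Choose $O(e^{\Lambda n})$ points $y\in\mathbb B_1$ such that every $x\in\mathbb B_1$ satisfies $\|A^n(x-y)\|\le1/4$ for one of them. Draw $p=\lceil e^{3\varepsilon'n}\rceil$ vectors $z$ independently and uniformly from a sufficiently large fixed cube. The probability that some $y$ lies in none of the sets $G+z$ is at most
$$O(e^{\Lambda n})\big(1-\delta e^{-2\varepsilon'n}\big)^p\longrightarrow0,$$
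where $\delta>0$ is a constant. Fix vectors $z$ that cover all the points $y$.

By Assumption 1, $(A^q,B)$ is controllable. Thus each $z$ can be written as
$$z=-\sum_{j=0}^{d-1}A^{-jq-1}Bv_j .$$
Sending $\nu_1+v_j$ over the direct link at time $jq$ changes the input only during a reserved step. Together, these changes add $z$ to $\Pi(u)$. The second table needs at most $dp\le e^{\varepsilon q}$ entries.

Every $x\in\mathbb B_1$ can now be steered into $\mathbb B_{3/4}$ in $n$ steps, ending with a full bucket. For sufficiently small disturbances, the state returns to $\mathbb B_1$ and the procedure repeats. ∎

## 5. Numerical Example

We evaluate the thresholds for the batch reactor used by Jaumann et al. (2019), sampled at $0.1$ s. We round its unstable eigenvalues to $1.2203$ and $1.0064$ and take these rational numbers as the model. Assumptions 1 and 2 then hold, with $\Lambda\approx0.2055$ and $\alpha(\alpha+1)\approx15.39$. Packets of four bits, $M=16$, satisfy Assumption 3. Let $g=1$, so that one packet is permitted every $c$ steps on average.

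| Transmission scheme | Condition on $c$ |
|---|---|
| Periodic, with any decoder | $c\le13$ is necessary |
| ZOH, smallest bucket $b=c$, direct link of vanishing rate | $c\le21$ is sufficient |
| ZOH, sufficiently large bucket, no direct link | $c\le35$ is necessary and sufficient |

The first row follows from Lemma 1 and $\log16/\Lambda\approx13.5$.

For the second row, all schedules with gaps of at least $c$ steps are permitted. Hence $e^C$ is at least the root $z>1$ of $z^{c-1}(z-1)=15$. Since $e^{20\Lambda}(e^\Lambda-1)\approx13.9<15$, Theorem 3 applies.

The third row follows from Theorem 1 and
$$C_{16}(1/36)\approx0.2022<\Lambda<C_{16}(1/35)\approx0.2071 .$$
Thus, choosing when to spend tokens lets the ZOH actuator work with less than 40% of the packets that any decoder needs under periodic transmission.

## 6. Summary and Outlook

In this paper, we determined how many tokens a linear plant needs when packets have finite length and the actuator only holds its input. For almost every plant and a sufficiently large table, the minimal token rate equals the counting bound that includes all timing information. For a fixed bucket and any table size, the capacity of the bucket is the exact threshold for the same plants once a direct link of vanishing bit rate is added. Plants such as the scalar one with the golden ratio as its pole need a strictly higher token rate.

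The proof of Theorem 1 gives no explicit bound on the horizon, the bucket size or the ratio of the state bound to the disturbance bound. These may be very large near $\rho^*$. We have not settled whether $C>\Lambda$ suffices for a fixed bucket without any direct link, and we have not treated eigenvalues on the unit circle. Finally, the recent dimension formula for self-similar measures on the line without separation (OpenAI, 2026) suggests that Assumption 2 might be weakened to the absence of exact roots.
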